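# A Short Proof of Communication Optimality for Classical Partitioned Local Depths Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the theorem of Devarakonda and Ballard that the blocked pairwise and triplet algorithms for partitioned local depths (PaLD) minimize communication to within a constant factor. As in their work, the comparison is with classical algorithms, which evaluate the cohesion formula term by term from stored distances. We show that for $n$ points and an initially empty fast memory of $M$ words, a classical algorithm reads at least $\binom n3/\sqrt{2M}$ words. The proof is one count of the pairs of distances that are ever in fast memory together, followed by Cauchy–Schwarz. It neither divides the execution into segments nor invokes a geometric inequality. We also rederive the costs of both algorithms, with the original leading constants.

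## 1 Introduction.

Partitioned local depths (PaLD) turns the pairwise distances among $n$ points into a cohesion matrix, from which communities can be identified [3]. Its basic step compares the three distances within a triplet of points. Devarakonda and Ballard [4] designed two cache-blocked algorithms for PaLD, called pairwise and triplet. Their main theoretical result is that both are communication optimal up to constant factors. With a fast memory of $M$ words, the algorithms move
$$4\sqrt2\,\frac{n^3}{\sqrt M}\qquad\text{and}\qquad\left(\sqrt6+4\sqrt3\right)\frac{n^3}{\sqrt M}$$
words to leading order, while any three-nested-loops (3NL) evaluation of the cohesion formula moves $\Omega(n^3/\sqrt M)$ words.

This paper gives a simpler proof of that result. The difficulty lies in the lower bound, which [4] obtains by citing the general 3NL theorem [1, Theorem 2.6]. We replace that theorem with two observations. A read brings fewer than $M$ new pairs of distances together in fast memory. A read that completes $k$ new triplets exhibits $k^2$ pairs that are together, and no pair is exhibited more than twice. The average read therefore completes at most $\sqrt{2M}$ triplets.

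Section 2 defines cohesion and reviews earlier proofs, and Section 3 states the two algorithms. In Section 4 we prove the lower bound and both cost formulas, using no outside result other than Cauchy–Schwarz. Like the bound in [4], ours concerns term-by-term evaluation and does not cover methods that restructure the formula, for example through fast matrix multiplication. Appendix A shows that the same lemma handles general 3NL computations.

## 2 Background.

Let $D=(d_{xy})$ be a symmetric distance matrix on the points $1,\dots,n$, with $n\ge3$. Writing $[\,\cdot\,]$ for an indicator, the size of the *local focus* of $x\neq y$ is
$$u_{xy}=\sum_z\,[\,d_{xz}\le d_{xy}\ \text{ or }\ d_{yz}\le d_{xy}\,].$$
In the form used in [4], the cohesion matrix $C$ is given by
$$c_{xz}=\frac1{n-1}\sum_{y\ne x}g_{xyz},\qquad g_{xyz}=\frac{[\,d_{xz}\le d_{yz}\,]\,[\,d_{xz}\le d_{xy}\,]}{u_{xy}}.\tag{2.1}$$
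For distinct $x,y,z$, the term $g_{xyz}$ is nonzero exactly when $x,z$ is a closest pair of the triplet. In particular, every triplet contributes a nonzero term.

Lower bounds of order $n^3/\sqrt M$ originate with Hong and Kung's analysis of matrix multiplication [6]. Irony, Toledo, and Tiskin [7] gave a proof based on the Loomis–Whitney inequality [8], which was extended to 3NL computations in [1, 2]. The closest result to ours is the lower bound for triangle enumeration of Pagh and Silvestri [9, Theorem 3]. It contains Lemma 4.1 below up to the constant, and its short proof uses the fact that $m$ edges span $O(m^{3/2})$ triangles. Dinh et al. [5] recently gave a derivation of the matrix multiplication bound using entropy.

These proofs share a plan. They cut the execution into segments, bound the number of operands available in a segment, apply a separate extremal inequality to bound the work in a segment, and count the complete segments.

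Our argument combines two familiar ideas. The first, standard for all-pairs computations such as nested-loop joins, is that a read creates fewer than $M$ new pairs. The second is the folklore proof of the three-dimensional Loomis–Whitney inequality, also known as a solution to Problem 5 of the 1992 International Mathematical Olympiad. That proof encodes two points on a common axis-parallel line by one projection of each and then applies Cauchy–Schwarz. Our contribution is to carry out such a count on the whole execution at once, which we have not seen done before. The entire lower bound then takes about as much work as the extremal inequality alone, and the other three steps disappear.

## 3 PaLD Algorithms.

Both algorithms in this section are from [4]. We write them with explicit data movement. Like the original pseudocode they ignore ties, so they compute (2.1) when the $\binom n2$ distances are distinct. None of the counts in Section 4 needs this assumption.

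For a block size $b$, split the points into consecutive blocks $B_1,\dots,B_m$, where $m=\lceil n/b\rceil$ and only the last block may have fewer than $b$ points. The sets
$$P_{IJ}=\{(x,y)\in B_I\times B_J:\ x<y\},\qquad I\le J,$$
partition the pairs of points. Initializing $C$ to zero, taking the reciprocals of the $u_{xy}$, and scaling by $1/(n-1)$ require $O(n^2)$ operations and words moved.

### 3.1 Pairwise Algorithm.

The pairwise algorithm holds one set $P_{IJ}$ in fast memory and scans the third point twice. The first scan finds the focus sizes, and the second adds the nonzero terms of (2.1) to $C$.

**Algorithm 1** Blocked Pairwise Algorithm.

```
for 1 ≤ I ≤ J ≤ m
    read d_xy and set u_xy = 0, for (x,y) in P_IJ
    for z = 1 to n
        read d_vz, for v in B_I ∪ B_J
        for (x,y) in P_IJ
            if d_xz < d_xy or d_yz < d_xy then u_xy += 1
    for z = 1 to n
        read d_vz and c_vz, for v in B_I ∪ B_J
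        for (x,y) in P_IJ
            if d_xz < d_xy or d_yz < d_xy then
                if d_xz < d_yz then c_xz += 1/u_xy
                else c_yz += 1/u_xy
        write c_vz, for v in B_I ∪ B_J
```

### 3.2 Triplet Algorithm.

The triplet algorithm makes two passes over the unordered triplets. Each visit uses up to three comparisons to find the closest pair $p,q$. Let $r$ be the remaining point.

The first pass increments $u_{pr}$ and $u_{qr}$, with all focus sizes starting at $2$. The second adds $1/u_{pr}$ to $c_{pq}$ and $1/u_{qr}$ to $c_{qp}$. The diagonal of $C$ follows from $g_{xyx}=1/u_{xy}$ at a further cost of $O(n^2)$.

Both passes follow Algorithm 2, with block sizes $\hat b$ and $\tilde b$ respectively. The *record* of a pair is $(d_{xy},u_{xy})$ in the first pass and $(d_{xy},1/u_{xy},c_{xy},c_{yx})$ in the second. Fetching a record reads all of it. Releasing it writes back $u_{xy}$ in the first pass and $c_{xy},c_{yx}$ in the second.

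**Algorithm 2** One Pass of the Blocked Triplet Algorithm.

```
for 1 ≤ I ≤ J ≤ m
    fetch the records of P_IJ
    for K = J to m
        fetch the records of Q = (P_IK ∪ P_JK) \ P_IJ
        visit all (x,y,z) in B_I × B_J × B_K with x < y < z
        release the records of Q
    release the records of P_IJ
```

## 4 Sequential Algorithm Analysis.

We use the two-level model of [4]. The input begins in an unbounded slow memory, and operations act on an initially empty fast memory of $M$ words. The communication cost $W$ is the number of words read or written.

The computation cost $F$ charges $\gamma_{cmp}$ for a floating-point comparison and $\gamma_{fma}$ for a fused multiply-add (FMA). As in [4], integer arithmetic is free and each iteration is charged for its longest branch.

### 4.1 Communication Lower Bounds.

In [4], formula (2.1) is treated as a 3NL computation whose three operands all lie in the stored distance matrix. We need only the following property of such computations.

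**Definition 1.** A PaLD algorithm is *classical* if distances enter fast memory only by being read, one per word, and each nonzero term $g_{xyz}$ with $x,y,z$ distinct is evaluated while $d_{xy}$, $d_{xz}$, and $d_{yz}$ are all in fast memory.

A classical algorithm may choose its order of evaluation from the data, repeat work, skip zero terms, and identify $d_{xy}$ with $d_{yx}$. Both algorithms of Section 3 are classical. The 3NL framework also allows the third operand to be an accumulator, a case covered in Appendix A.

We view the distances in fast memory as the edges of a changing graph.

**Lemma 4.1.** *Suppose a simple graph starts with no edges, undergoes $R$ edge insertions and any number of deletions, and never has more than $M$ edges. Then at most $R\sqrt{2M}$ triplets of vertices ever form a triangle.*

*Proof.* Say that two edges *meet* if they are ever present together. Each insertion makes fewer than $M$ new pairs meet, so at most $RM$ pairs meet in all.

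An insertion *completes* a triplet if it makes that triplet a triangle for the first time. Suppose the $t$-th insertion adds the edge $xy$ and completes the $k_t$ triplets $\{x,y,z\}$, $z\in Z_t$. Put a mark on each of the $k_t^2$ distinct pairs
$$\{xz,\ yw\},\qquad z,w\in Z_t.$$
All these edges are present, so every marked pair meets.

No pair is marked more than twice, because no triplet is completed more than once. Indeed, if the two edges share a vertex ($z=w$), their endpoints form one triplet, and any insertion that marks the pair completes it. If they are disjoint ($z\ne w$), their endpoints contain four triplets, and any insertion that marks the pair completes two of them.

Hence $\sum_t k_t^2\le 2RM$, and by Cauchy–Schwarz the number of completed triplets is
$$\sum_{t=1}^R k_t\ \le\ \Big(R\sum_{t=1}^R k_t^2\Big)^{1/2}\ \le\ R\sqrt{2M}.\qquad\square$$

**Theorem 4.2.** *On every input with $n\ge3$ points, a classical PaLD algorithm has communication cost*
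$$W\ \ge\ \max\left\{\frac{1}{\sqrt{2M}}\binom n3,\ \binom n2\right\}.$$

*Proof.* Join distinct points $x$ and $y$ whenever fast memory holds a copy of their distance. This graph has at most $M$ edges, and each insertion requires a read. Every triplet contributes a nonzero term to (2.1), so all $\binom n3$ triplets form a triangle at some time. Lemma 4.1 gives the first bound. The second holds because every edge must be inserted. $\square$

### 4.2 Cost Analysis.

We count how often each matrix entry moves. This count includes diagonal blocks and does not require $b$ to divide $n$. Throughout, $M$ is at least an absolute constant $M_0$ large enough to allow block size $1$, and block sizes are the largest permitted by the space bounds in the proofs. The error terms in $W$ are of lower order when $M\to\infty$ and $M=o(n^2)$.

**Theorem 4.3** (cf. [4, Theorem 4.1]). *For $M\ge M_0$, the costs of the blocked pairwise algorithm are*
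$$F=(5\gamma_{cmp}+\gamma_{fma})\,n\binom n2+O(n^2),\qquad W=4\sqrt2\,\frac{n^3}{\sqrt M}+O\!\left(\frac{n^3}{M}+n^2\right).$$

*Proof.* Each of the $n\binom n2$ choices of $x<y$ and $z$ costs two comparisons in the first scan, and three comparisons and one FMA in the second. This gives $F$.

A point $v$ lies in $B_I\cup B_J$ for exactly $\lceil n/b\rceil$ choices of $I\le J$. For each choice, the scans read row $v$ of $D$ twice, and read and write row $v$ of $C$ once. The reads outside the scans total $\binom n2$. Thus
$$W=4n^2\lceil n/b\rceil+O(n^2)=4n^3/b+O(n^2).$$
Fast memory holds at most $2b^2+4b+O(1)$ words, so we take $b=\sqrt{M/2}-O(1)$. $\square$

**Theorem 4.4** (cf. [4, Theorem 4.2]). *For $M\ge M_0$, the costs of the blocked triplet algorithm are*
$$F=(6\gamma_{cmp}+2\gamma_{fma})\binom n3+O(n^2),\qquad W=\left(\sqrt6+4\sqrt3\right)\frac{n^3}{\sqrt M}+O\!\left(\frac{n^3}{M}+n^2\right).$$

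*Proof.* Each triplet costs three comparisons in each pass and two FMAs in the second. This gives $F$.

Fix a pair $v<z$ with $v\in B_L$ and $z\in B_K$. The outer loop of Algorithm 2 fetches its record once, when $(I,J)=(L,K)$. The inner loop fetches it once for each $L'<K$, namely when $I,J$ are $L,L'$ in sorted order. The record is therefore fetched $K=\lceil z/b\rceil$ times, and the number of fetches in a pass is
$$\sum_{z=1}^n(z-1)\lceil z/b\rceil=\frac{n^3}{3b}+O(n^2).$$
A fetch and its release move three words in the first pass and six in the second, so
$$W=n^3/\hat b+2n^3/\tilde b+O(n^2).$$
At most $3b^2$ records are held at once, each of two words in the first pass and four in the second. We therefore take $\hat b=\sqrt{M/6}-O(1)$ and $\tilde b=\sqrt{M/12}-O(1)$. $\square$

Comparing Theorems 4.3 and 4.4 with Theorem 4.2 gives the main result of [4].

**Corollary 4.5.** *For all $n\ge3$ and $M\ge M_0$, the blocked pairwise and triplet algorithms each move $\Theta(n^3/\sqrt M+n^2)$ words. This is optimal among classical PaLD algorithms up to an absolute constant factor.*

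When $M\to\infty$ and $M=o(n^2)$, the ratio of $W$ to the lower bound tends to $48$ for the pairwise algorithm and to $12\sqrt3+24\sqrt6<80$ for the triplet algorithm.

## 5 Conclusion.

We have given a self-contained proof that the two sequential algorithms of [4] are communication optimal among classical algorithms, up to constant factors. The lower bound rests on a single count of the pairs of distances that meet in fast memory. It has no segment length to choose and loses no additive term to an incomplete segment. We do not claim that its constant is sharp. Optimized segment arguments can give better constants, as they do for matrix multiplication [10].

## References

[1] G. Ballard, E. Carson, J. Demmel, M. Hoemmen, N. Knight, and O. Schwartz, *Communication lower bounds and optimal algorithms for numerical linear algebra*, Acta Numerica, 23 (2014), pp. 1–155.

[2] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, *Minimizing communication in numerical linear algebra*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 866–901.

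[3] K. S. Berenhaut, K. E. Moore, and R. L. Melvin, *A social perspective on perceived distances reveals deep community structure*, Proc. Natl. Acad. Sci. USA, 119 (2022).

[4] A. Devarakonda and G. Ballard, *Sequential and shared-memory parallel algorithms for partitioned local depths*, arXiv:2307.16652, 2023.

[5] G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, and Z. Zhang, *Information-theoretic communication lower bounds for sparse matrix multiplication*, arXiv:2611.40250, 2026.

[6] J.-W. Hong and H. T. Kung, *I/O complexity: The red-blue pebble game*, in Proc. STOC, 1981, pp. 326–333.

[7] D. Irony, S. Toledo, and A. Tiskin, *Communication lower bounds for distributed-memory matrix multiplication*, J. Parallel Distrib. Comput., 64 (2004), pp. 1017–1026.

[8] L. H. Loomis and H. Whitney, *An inequality related to the isoperimetric inequality*, Bull. Amer. Math. Soc., 55 (1949), pp. 961–962.

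[9] R. Pagh and F. Silvestri, *The input/output complexity of triangle enumeration*, in Proc. PODS, 2014; arXiv:1312.0723.

[10] T. M. Smith, B. Lowery, J. Langou, and R. A. van de Geijn, *A tight I/O lower bound for matrix multiplication*, arXiv:1702.02017, 2017.

## A General Three-Nested-Loops Computations.

Consider a computation that starts with empty fast memory and performs $G$ operations, indexed by distinct triples $(i,j,k)$, on three possibly overlapping arrays $a,b,c$. We use the 3NL assumptions of [1, 2] in the following form.

1. Operation $(i,j,k)$ takes place with $a_{ik}$, $b_{kj}$, and $c_{ij}$ in fast memory. An accumulator or partial result for $c_{ij}$ counts as $c_{ij}$.
2. At any time, a word represents at most one entry of each array.
3. Every maximal stay of an entry in fast memory involves a read or a write of that entry. That is, no operand is created and discarded without communication.

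**Corollary A.1.** *Under assumptions 1–3, $W\ge G/\sqrt{54M}$.*

*Proof.* Take disjoint vertex sets for the indices $i$, $j$, and $k$. Include the edge $ik$, $kj$, or $ij$ whenever $a_{ik}$, $b_{kj}$, or $c_{ij}$, respectively, is in fast memory. By assumption 2 there are at most $3M$ edges at any time. By assumptions 2 and 3 there are at most $3W$ insertions. By assumption 1 at least $G$ distinct triangles appear. Lemma 4.1 gives $G\le3W\sqrt{6M}$. $\square$

Since $\sqrt{54}<8$, this implies the usual 3NL bound $G/(8\sqrt M)-M$ of [2] in this setting. Any 3NL evaluation of (2.1) has $G\ge\binom n3$, so it moves $\Omega(n^3/\sqrt M)$ words whether its third operand is a distance or an accumulator.
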